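# A short derivation of the efficient influence function for the local instrumental variable curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a continuous instrument, treatment effects can be summarized by projecting the local instrumental variable curve onto a working model. The main theorem of Kennedy, Lorch & Small gives the efficient influence function of this projection. Their proof, and the general methods now available for such results, either differentiate regression functions along a submodel or bound a second-order remainder. We give a proof that does neither. It evaluates the estimating function at the instrument density of one distribution and the regression functions of another. Double robustness then gives an identity with no remainder, and the theorem follows by taking one limit. Differentiability of the projection is proved rather than assumed. We also recover the accompanying results on estimation and model selection.

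## 1 Introduction

An instrumental variable (IV) makes it possible to learn about a treatment even when some confounders are unrecorded. If the instrument is continuous and acts monotonically, each unit has a threshold at which it switches into treatment. The mean effect among units with a given threshold is the local IV (LIV) curve (Heckman & Vytlacil 1999, 2005). Kennedy, Lorch & Small (2019), henceforth KLS, studied projections of this curve onto parametric working models, and Zeng et al. (2025) studied nonparametric estimation of the curve. The central result of KLS is their Theorem 2, which gives the efficient influence function of the projection. Their estimators are built from that formula.

KLS use integration by parts to obtain a moment equation, which they differentiate implicitly along a submodel. They then compute the derivatives of two marginalized regressions, split the score into four conditional scores, and match the result to the covariance of the score with the proposed function. Two general alternatives to this calculation are available, and each leaves some analysis to be done.

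First, the moment is a linear functional of regression functions, so one can use its Riesz representer (Newey 1994). Balkus et al. (2026) give a brief calculation of this kind by point-mass contamination. With a continuous instrument such paths are not differentiable in quadratic mean, so the resulting formula still has to be verified. Van der Laan et al. (2024) verify formulas of this type by a chain rule, using the Hilbert-valued pathwise differentiability of the regression function established by Luedtke & Chung (2024).

Second, one can start from the bias of the proposed function. Lemma 2 of Kennedy et al. (2023) obtains the influence function from a von Mises expansion whose remainder has derivative zero along submodels; see also Kennedy (2022). Here the remainder is a product of two nuisance differences, so checking this requires a rate for the nuisance functions along the submodel. Chen et al. (2026) deduce pathwise differentiability from Neyman orthogonality. They assume that the target and nuisance functions are differentiable along a dense class of submodels, and that the target is Lipschitz in Hellinger distance.

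In this paper we show that none of this analysis is needed. We keep the integration by parts and the double robustness property, both due to KLS and both reproved here. We then apply double robustness twice to a single function, once under the true distribution and once under the perturbed one. The perturbed regressions drop out altogether. The perturbed instrument density only has to converge in probability, which is automatic.

The ingredients have a history. Exact identities for linear parameters in missing data models go back to van der Laan (1995), who used them to prove efficiency of estimators. Connections between double robustness and influence functions are studied by Robins & Rotnitzky (2001), Rotnitzky et al. (2021) and Ying (2024). Our limit lemma adapts the classical argument for differentiating an expectation under quadratic mean differentiability (Ibragimov & Has'minskii 1981). Our contribution is to use the mixed choice of nuisance functions to reduce the theorem to that argument.

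## 2 Preliminaries

### 2.1 Data & Notation

An observation is $O=(X,Z,A,Y)$, consisting of covariates $X$, a continuous instrument $Z$, a binary treatment $A$ and a real outcome $Y$. The effect modifiers $V$ are any subvector of $X$, possibly empty.

For a distribution $Q$ write $Qf=\int f\,dQ$. Let $\pi_Q(z\mid x)$ be the Lebesgue density of $Z$ given $X$, and set
$$\lambda_Q(x,z)=E_Q(A\mid X=x,Z=z),\qquad \mu_Q(x,z)=E_Q(Y\mid X=x,Z=z),$$
$$\ell_Q(t,v)=E_Q\{\lambda_Q(X,t)\mid V=v\},\qquad m_Q(t,v)=E_Q\{\mu_Q(X,t)\mid V=v\}.$$
We fix everywhere-defined versions of these functions. The true distribution is $P$, and we omit the subscript $P$, writing for example $\eta=(\pi,\lambda,\mu)$.

A prime denotes differentiation in $t$. In an expression $Q\int_{\mathcal T}(\cdots)\,dt$, functions are evaluated at instrument value $t$ and the random covariates $X$. We use $\mathbb P_n$ for the empirical measure of an independent sample from $P$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ for the $L_2(P)$ norm.

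### 2.2 Estimand & Assumptions

Let $\mathcal T$ be a compact subset of the support of $Z$. On $\mathcal T$ the LIV curve is $\gamma_Q=m_Q'/\ell_Q'$. Given a weight $w(t,v)$ and a working model $\gamma_\psi(t,v)$, which may be nonlinear and misspecified, the estimand is
$$\psi_Q=\operatorname*{arg\,min}_{\psi\in\mathbb R^q}\ Q\int_{\mathcal T}w\,(\gamma_Q-\gamma_\psi)^2\,\ell_Q'\,dt. \tag{1}$$
We write $\psi_0=\psi_P$.

*Remark 1.* Under the usual IV assumptions, $\ell'$ is the density of the latent threshold $T$ given $V$, and $m'/\ell'$ is the mean treatment effect given $(T,V)$. The theorem of KLS concerns the observed-data functional (1), so no causal assumption or identification result enters our proof.

The hypotheses that KLS place on the weight and working model are as follows.

**Assumption 1** (Smoothness). For each $v$, the function $w(\cdot,v)$ is continuously differentiable and is zero off $\operatorname{int}(\mathcal T)$. The functions $\gamma_\psi$, $\nabla_\psi\gamma_\psi$ and their $t$-derivatives are continuous in $(t,\psi)$.

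Define the known $\mathbb R^q$-valued functions of $(t,v;\psi)$
$$G_1=w\,\gamma_\psi\nabla_\psi\gamma_\psi,\qquad G_2=w\,\nabla_\psi\gamma_\psi,\qquad g_1=G_1',\qquad g_2=G_2'.$$
All four are continuous in $(t,\psi)$. They vanish on the open set $\mathbb R\setminus\mathcal T$, and hence on its closure $\mathbb R\setminus\operatorname{int}(\mathcal T)$. Define also the moment
$$M_Q(\psi)=Q\int_{\mathcal T}(g_1\lambda_Q-g_2\mu_Q)\,dt.$$
For any triple $\bar\eta=(\bar\pi,\bar\lambda,\bar\mu)$ with $\bar\pi>0$ on $\mathcal T$, the estimating function of KLS is
$$\begin{aligned}\varphi(\psi,\bar\eta)={}&\int_{\mathcal T}\big\{g_1(t,V;\psi)\bar\lambda(X,t)-g_2(t,V;\psi)\bar\mu(X,t)\big\}\,dt\\&+\frac{g_1(Z,V;\psi)\{A-\bar\lambda(X,Z)\}-g_2(Z,V;\psi)\{Y-\bar\mu(X,Z)\}}{\bar\pi(Z\mid X)}.\end{aligned}\tag{2}$$
The second term is zero when $Z\notin\mathcal T$. We put $\varphi_0=\varphi(\psi_0,\eta)$.

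The next three assumptions spell out what the original statement and proof take for granted. Assumptions 2 and 3 apply to each $Q$ in the model.

**Assumption 2** (Positivity). $\pi_Q(t\mid x)>0$ for $t\in\mathcal T$.

**Assumption 3** (Well-defined projection). The functions $\ell_Q$ and $m_Q$ are absolutely continuous in $t$ on closed intervals in $\mathcal T$, with $\ell_Q'>0$. The minimizer in (1) exists, and the criterion may be differentiated in $\psi$ under the integrals. Each $\mu_Q(x,\cdot)$ is integrable on $\mathcal T$, and both terms of $M_Q(\psi)$ converge absolutely.

**Assumption 4** (Nondegeneracy). $P\|\varphi_0\|^2<\infty$, and $M=M_P$ has an invertible derivative $D$ at $\psi_0$.

Positivity makes the regressions meaningful throughout $\mathcal T$. Assumption 3 permits the first-order condition and the integration by parts with which KLS begin. In Assumption 4, finite variance is required of any influence function, and $-D$ is the matrix $\mathbf C_0$ that KLS assume invertible in their proof.

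## 3 Main Results

We first give the efficient influence function, and then its consequences for estimation and model selection. Complete proofs are in the Supplementary Materials.

### 3.1 Semiparametric Theory

Consider a submodel $\{P_\epsilon\}$ with $P_0=P$ and densities $p_\epsilon$ relative to a $\sigma$-finite measure $\nu$. Write $p=p_0$, and abbreviate the subscript $P_\epsilon$ to $\epsilon$. The proof is organized around the function
$$\varphi_\epsilon=\varphi(\psi_\epsilon,\pi_\epsilon,\lambda,\mu),$$
which combines the *perturbed* instrument density with the *unperturbed* regressions.

We call the submodel *regular*, with mean-zero score $s\in L_2(P)$, if as $\epsilon\to0$:

- (R1) $(\sqrt{p_\epsilon}-\sqrt p)/\epsilon\to s\sqrt p/2$ in $L_2(\nu)$;
- (R2) $\psi_\epsilon\to\psi_0$;
- (R3) $(P_\epsilon+P)\|\varphi_\epsilon\|^2=O(1)$.

The tangent space is the closed linear span of these scores. The model is nonparametric if this space contains every mean-zero function in $L_2(P)$. The efficient influence function is the unique function $\phi$ with components in the tangent space such that $\partial\psi_\epsilon/\partial\epsilon|_{\epsilon=0}=P(\phi s)$ along every regular submodel.

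*Remark 2.* KLS do not define regularity. Their calculation takes $\psi_\epsilon$ to be differentiable and passes derivatives under integrals. Here (R1) is the usual differentiability in quadratic mean, and (R2) asks only for continuity. Condition (R3) ensures that our expectations exist and justifies our one passage to the limit. If such passages are granted, as in KLS, integrability can replace it. Some restriction of this kind is unavoidable (Section 4), and standard boundedness conditions imply it (Section S4).

**Theorem 1** (Theorem 2 of KLS). *Let Assumptions 1–4 hold. Then $P\varphi_0=0$, and along every regular submodel $\psi_\epsilon$ is differentiable at zero with*
$$\frac{\partial\psi_\epsilon}{\partial\epsilon}\Big|_{\epsilon=0}=-D^{-1}P(\varphi_0s).$$
*Consequently, in a nonparametric model the efficient influence function of (1) is $-D^{-1}\varphi_0$, a constant matrix multiple of (2) evaluated at the truth.*

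The argument runs as follows. Integration by parts gives $M_Q(\psi_Q)=0$ for every $Q$. Double robustness says that (2) has mean $M_Q(\psi)$ under $Q$ when either its density or its regressions are those of $Q$. Now $\varphi_\epsilon$ has the right density for $P_\epsilon$ and the right regressions for $P$. Its two means are therefore $0$ and $M(\psi_\epsilon)$, so that
$$M(\psi_\epsilon)=-(P_\epsilon-P)\varphi_\epsilon. \tag{3}$$
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives the theorem.

The left side of (3) involves only the fixed map $M$, so no implicit function theorem or joint differentiability in $(\epsilon,\psi)$ is needed. On the right, the factor $P_\epsilon-P$ is already of order $\epsilon$, so the speed at which $\varphi_\epsilon$ approaches $\varphi_0$ is irrelevant.

### 3.2 Asymptotic Theory

The calculation behind double robustness also gives the large-sample behavior of the KLS estimator. We include this for completeness; the rest of the argument is standard Z-estimation, as in their paper. Let $\hat\eta=(\hat\pi,\hat\lambda,\hat\mu)$ be nuisance estimators, let $\hat\psi$ satisfy $\mathbb P_n\varphi(\hat\psi,\hat\eta)=o_P(n^{-1/2})$, and put
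$$r_n=\|\hat\pi-\pi\|_2\,\big(\|\hat\lambda-\lambda\|_2+\|\hat\mu-\mu\|_2\big).$$

**Theorem 2** (Theorem 3 of KLS). *Let Assumptions 1–3 hold. As in the proof of KLS, suppose $1/(\pi\hat\pi)$ and $g_j(\cdot\,;\psi_0)$ are bounded by a constant for $t\in\mathcal T$. Suppose also that:*

- *(a) $(\hat\psi,\hat\eta)\to(\psi_0,\bar\eta)$ in probability, where $\bar\pi=\pi$ or $(\bar\lambda,\bar\mu)=(\lambda,\mu)$;*
- *(b) $\varphi(\hat\psi,\hat\eta)$ and $\bar\varphi=\varphi(\psi_0,\bar\eta)$ lie in a Donsker class, and their $L_2(P)$ distance is $o_P(1)$;*
- *(c) $\psi\mapsto P\varphi(\psi,\eta^*)$ is differentiable at $\psi_0$, uniformly over $\eta^*$ near $\bar\eta$, and the derivative is continuous and invertible at $\eta^*=\bar\eta$.*

*Then $P\bar\varphi=0$ and*
$$\hat\psi-\psi_0=-D^{-1}\mathbb P_n\bar\varphi+O_P(r_n)+o_P(n^{-1/2}).$$
*In particular $\|\hat\psi-\psi_0\|=O_P(n^{-1/2}+r_n)$. If $r_n=o_P(n^{-1/2})$, then $\sqrt n(\hat\psi-\psi_0)$ is asymptotically normal with mean zero and covariance $\operatorname{var}(D^{-1}\bar\varphi)$.*

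When $\bar\eta=\eta$, this covariance is the efficiency bound given by Theorem 1. That proviso should be read into the efficiency claim of KLS, since with known $\pi$ we have $r_n=0$ even for inconsistent regression estimators.

### 3.3 Model Selection

For a fixed candidate curve $\gamma_k(t,v)$, continuously differentiable in $t$, KLS consider the risk
$$R_Q=Q\int_{\mathcal T}w\,(\gamma_k^2-2\gamma_k\gamma_Q)\,\ell_Q'\,dt.$$
Let $L(\bar\eta)$ be the function (2) formed from $G_1=-w\gamma_k^2$ and $G_2=-2w\gamma_k$, again with $g_j=G_j'$. This is their loss function.

**Theorem 3** (Theorem 4 of KLS). *Let Assumptions 1–3 hold, and suppose the terms of $R_Q$, and of $M_Q$ for these $g_j$, converge absolutely. Along every submodel satisfying (R1) and $(P_\epsilon+P)L(\pi_\epsilon,\lambda,\mu)^2=O(1)$, the risk $R_\epsilon$ has derivative $P\{L(\eta)s\}$ at zero. Its efficient influence function in a nonparametric model is therefore $L(\eta)-R_P$.*

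## 4 Illustration

Take $V$ empty and $\gamma_\psi=\psi$, so that the estimand is a weighted average of the LIV curve. Then $g_1=\psi w'$ and $g_2=w'$, and $M$ is affine with slope $D=-\int_{\mathcal T}w\ell'\,dt$. Identity (3) becomes
$$\psi_\epsilon-\psi_0=\frac{(P_\epsilon-P)\varphi_\epsilon}{\int_{\mathcal T}w\ell'\,dt}.$$
The influence function can be read off from this exact formula.

The same example shows that (R3) cannot simply be deleted. Suppose $Y$ has a conditional Lebesgue density given $(X,Z,A)$. For $0<|\epsilon|<1$, let $P_\epsilon$ be the distribution of $(X,Z,A,Y+AB/\epsilon^2)$, where $O\sim P$ and $B$ is an independent Bernoulli variable with mean $|\epsilon|^3$. Then
$$\int(\sqrt{p_\epsilon}-\sqrt p)^2\,d\nu\le\int|p_\epsilon-p|\,d\nu\le2|\epsilon|^3,$$
so (R1) holds with $s=0$. However $\lambda_\epsilon=\lambda$ and $\mu_\epsilon=\mu+|\epsilon|\lambda$, which gives $\psi_\epsilon=\psi_0+|\epsilon|$. Thus (R2) holds, yet $\psi_\epsilon$ is not differentiable. Any version of the theorem must exclude such paths.

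## 5 Discussion

We have obtained the efficient influence function for projections of the LIV curve from double robustness and one limit. After the integration by parts, the argument uses nothing specific to instruments. The same device is available whenever the mean of an estimating function is exactly right as soon as one of two nuisance components is right.

There are two limitations. First, like the original proof, ours verifies a given formula and does not discover it. Second, it relies on exact double robustness. For an estimating function that is only Neyman orthogonal, a remainder generally reappears in (3) and must be controlled.

## 6 References

Balkus, S. V., Testa, C. & Hejazi, N. S. (2026). A Riesz representer perspective on targeted learning. arXiv:2604.21721.

Chen, Y., Kennedy, E. H. & Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

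Heckman, J. J. & Vytlacil, E. J. (1999). Local instrumental variables and latent variable models for identifying and bounding treatment effects. *Proc. Natl. Acad. Sci.* 96, 4730–4734.

Heckman, J. J. & Vytlacil, E. J. (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73, 669–738.

Ibragimov, I. A. & Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

Kennedy, E. H., Balakrishnan, S. & Wasserman, L. (2023). Semiparametric counterfactual density estimation. *Biometrika* 110. arXiv:2102.12034.

Kennedy, E. H., Lorch, S. A. & Small, D. S. (2019). Robust causal inference with continuous instruments using the local instrumental variable curve. *J. R. Stat. Soc. B* 81, 121–143. arXiv:1607.02566.

Luedtke, A. & Chung, I. (2024). One-step estimation of differentiable Hilbert-valued parameters. *Ann. Statist.* 52. arXiv:2303.16711.

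Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62, 1349–1382.

Robins, J. M. & Rotnitzky, A. (2001). Comment on "Inference for semiparametric models: some questions and an answer". *Statist. Sinica* 11, 920–936.

Rotnitzky, A., Smucler, E. & Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* 108, 231–238.

van der Laan, L., Luedtke, A. & Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Laan, M. J. (1995). An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. *Bernoulli* 1, 335–341.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Ying, A. (2024). Deepening the understanding of double robustness geometrically. arXiv:2404.13960.

Zeng, Z. et al. (2025). Nonparametric estimation of local treatment effects with continuous instruments. arXiv:2504.03063.

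---

# Supplementary Materials

## S1 Proof of Theorem 1

**Step 1: the moment equation.** The set $\operatorname{int}(\mathcal T)$ is a countable union of disjoint open intervals. The functions $G_j$ and $g_j$ vanish off this union, and in particular at all the endpoints. Integrating by parts on each interval, and then using iterated expectation given $V$,
$$Q\int_{\mathcal T}(G_2m_Q'-G_1\ell_Q')\,dt=Q\int_{\mathcal T}(g_1\ell_Q-g_2m_Q)\,dt=M_Q(\psi). \tag{S1}$$
Since $\gamma_Q\ell_Q'=m_Q'$, the left side is $-1/2$ times the gradient of the criterion in (1). Hence $M_Q(\psi_Q)=0$ for every $Q$ in the model.

**Step 2: the exact identity.** Fix $\psi$, and put $h_Q=g_1\lambda_Q-g_2\mu_Q$ and $\bar h=g_1\bar\lambda-g_2\bar\mu$. Under $Q$, the second term of (2) has conditional mean $(h_Q-\bar h)/\bar\pi$ given $(X,Z)$. Averaging over $Z$ given $X$ shows that, whenever $\varphi(\psi,\bar\eta)$ is $Q$-integrable,
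$$Q\varphi(\psi,\bar\eta)=Q\int_{\mathcal T}\Big\{\bar h+(h_Q-\bar h)\frac{\pi_Q}{\bar\pi}\Big\}\,dt. \tag{S2}$$
If $\bar\pi=\pi_Q$ or $(\bar\lambda,\bar\mu)=(\lambda_Q,\mu_Q)$, the integrand is $h_Q$ and the right side is $M_Q(\psi)$. In particular $P\varphi_0=M(\psi_0)=0$.

By (R3), $\varphi_\epsilon$ is integrable under both $P_\epsilon$ and $P$ for small $\epsilon$. The first case with $Q=P_\epsilon$, and the second with $Q=P$, give
$$P_\epsilon\varphi_\epsilon=M_\epsilon(\psi_\epsilon)=0,\qquad P\varphi_\epsilon=M(\psi_\epsilon).$$
Subtracting proves (3).

**Step 3: the limit.** We use the following elementary fact.

**Lemma.** *Suppose (R1) holds, $f_\epsilon\to f$ in $P$-probability, and $(P_\epsilon+P)f_\epsilon^2\le K$. Then $(P_\epsilon-P)f_\epsilon/\epsilon\to P(fs)$.*

*Proof.* The function $u_\epsilon=f_\epsilon(\sqrt{p_\epsilon}+\sqrt p)$ satisfies $\int u_\epsilon^2\,d\nu\le2K$. By (R1) and Cauchy–Schwarz,
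$$\frac{(P_\epsilon-P)f_\epsilon}{\epsilon}=\int u_\epsilon\,\frac{\sqrt{p_\epsilon}-\sqrt p}{\epsilon}\,d\nu=P(U_\epsilon s)+o(1),\qquad U_\epsilon=f_\epsilon\,\frac{1+\sqrt{p_\epsilon/p}}2.$$
By (R1) again, $\sqrt{p_\epsilon/p}\to1$ in $L_2(P)$, so $U_\epsilon\to f$ in probability. Also $PU_\epsilon^2\le K$, so $P(|U_\epsilon s|1_E)\le\{K\,P(s^21_E)\}^{1/2}$ for every event $E$. Thus $U_\epsilon s$ is uniformly integrable, and its mean converges to $P(fs)$. ∎

To apply the lemma we check that $\varphi_\epsilon\to\varphi_0$ in $P$-probability. By (R1), $P_\epsilon\to P$ in total variation, and so do the marginals of $(X,Z)$ and of $X$. Their two likelihood ratios therefore tend to one in $P$-probability, and so does their quotient $\pi_\epsilon(Z\mid X)/\pi(Z\mid X)$. By (R2), continuity and compactness, $g_j(t,v;\psi_\epsilon)\to g_j(t,v;\psi_0)$ uniformly over $t\in\mathcal T$, for each $v$. The functions $\lambda(X,\cdot)$ and $\mu(X,\cdot)$ are fixed and integrable on $\mathcal T$, so both terms of (2) converge.

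Put $\delta_\epsilon=\psi_\epsilon-\psi_0$. Expanding the left side of (3), and applying the lemma to each component of the right side, gives
$$D\delta_\epsilon+o(\|\delta_\epsilon\|)=-\epsilon\,P(\varphi_0s)+o(\epsilon).$$
Since $D$ is invertible, $\delta_\epsilon=O(\epsilon)$, and hence $\delta_\epsilon/\epsilon\to-D^{-1}P(\varphi_0s)$.

Finally, $-D^{-1}\varphi_0$ has mean zero and finite variance. In a nonparametric model its components therefore lie in the tangent space, so it is the efficient influence function. ∎

## S2 Proof of Theorem 2

By (a) and (S2), $P\varphi(\psi,\bar\eta)=M(\psi)$. Thus $P\bar\varphi=0$, and the derivative in (c) at $\bar\eta$ is $D$. Put $\hat h=g_1\hat\lambda-g_2\hat\mu$ at $\psi=\psi_0$. Subtracting $M(\psi_0)=0$ from (S2) and using Cauchy–Schwarz,
$$P\varphi(\psi_0,\hat\eta)=P\int_{\mathcal T}(h-\hat h)\Big(\frac{\pi}{\hat\pi}-1\Big)dt=P\Big\{1(Z\in\mathcal T)\frac{(h-\hat h)(\pi-\hat\pi)}{\pi\hat\pi}\Big\}=O_P(r_n).$$

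Lemma 19.24 of van der Vaart (1998) states that if random functions $\hat f_n$ lie in a $P$-Donsker class and $\|\hat f_n-f\|_2=o_P(1)$ for some $f\in L_2(P)$, then $(\mathbb P_n-P)(\hat f_n-f)=o_P(n^{-1/2})$. With (b) and the estimating equation, this yields
$$P\varphi(\hat\psi,\hat\eta)=-\mathbb P_n\bar\varphi+o_P(n^{-1/2}).$$
By (a), (c) and the preceding bound, the left side equals
$$D(\hat\psi-\psi_0)+o_P(\|\hat\psi-\psi_0\|)+O_P(r_n).$$
Since $\mathbb P_n\bar\varphi=O_P(n^{-1/2})$, invertibility of $D$ gives first the rate and then the expansion. The central limit theorem gives the limiting distribution. ∎

## S3 Proof of Theorem 3

With $G_1=-w\gamma_k^2$ and $G_2=-2w\gamma_k$, the left side of (S1) is $R_Q$. Hence (S2) gives $PL(\eta)=R_P$, and using it twice as in Step 2 gives
$$R_\epsilon-R_P=(P_\epsilon-P)L(\pi_\epsilon,\lambda,\mu).$$
Since $\pi_\epsilon/\pi\to1$ in $P$-probability, the lemma shows that the derivative at zero is $P\{L(\eta)s\}$. As $Ps=0$, this equals $P[\{L(\eta)-R_P\}s]$. The function $L(\eta)-R_P$ has mean zero and finite variance, which completes the proof. ∎

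## S4 Checking the regularity conditions

This section is not used in the proofs. It shows that (R3) follows from (R2) in two familiar settings. Throughout, $\epsilon$ is small and $\psi$ ranges over a neighborhood of $\psi_0$.

*Strong positivity.* Suppose $g_1$, $g_2$, $\mu$ and $1/\pi_\epsilon$ are uniformly bounded for $t\in\mathcal T$, and $P_\epsilon Y^2$ is bounded. Then (2) gives $\|\varphi(\psi,\pi_\epsilon,\lambda,\mu)\|\le C(1+|Y|)$. Its second moments under $P$ and $P_\epsilon$ are therefore bounded, with no restriction on the score.

*Bounded likelihood ratios.* Suppose instead that $c^{-1}P\le P_\epsilon\le cP$, as for the usual paths $dP_\epsilon=(1+\epsilon s)\,dP$ with bounded $s$, and that $P\|\varphi(\psi,\eta)\|^2\le K$. Write $\varphi(\psi,\eta)=a+b$ for the two terms of (2), so that
$$\varphi(\psi,\pi_\epsilon,\lambda,\mu)=a+(\pi/\pi_\epsilon)\,b.$$
Here $\pi/\pi_\epsilon\le c^2$. The two terms are orthogonal under $P$ because $E(b\mid X,Z)=0$. The second moment is thus at most $c^4K$ under $P$ and $c^5K$ under $P_\epsilon$. Neither a bounded outcome nor a lower bound on $\pi$ is needed.

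For working models linear in $\psi$, (R2) is itself automatic in both settings. For each fixed $\psi$ near $\psi_0$, (S2) and the lemma give
$$M_\epsilon(\psi)-M(\psi)=(P_\epsilon-P)\varphi(\psi,\pi_\epsilon,\lambda,\mu)\to0.$$
These maps are affine in $\psi$, so their coefficients converge. Since $D$ is invertible, their roots converge as well.
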